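# Debiased Inference under Algorithmic Interference: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a creator-side experiment, viewer queries that share a content item also share its treatment status, so the observations are dependent. Zhan, Han, Hu and Jiang (2024) prove that a debiased estimator of the global treatment effect is nevertheless asymptotically normal, using an oracle comparison and martingale limit theory. We give a shorter and more elementary proof. Once the treatment status of every item is fixed, the observations are i.i.d. and their statistic is an ordinary Student statistic. Only its conditional mean and variance remain to be located, and one inequality involving two queries does both. The proof allows more overlap than the original theorem, as well as unbounded noise. We also show by example that two conditions used implicitly in the original proof cannot be dropped.

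*Key words:* algorithmic interference; creator-side randomization; debiased estimation; conditional independence

## 1. Introduction

Content platforms often test a new allocation algorithm by applying it to a random subset of creators. Treated and control items then compete for the same viewers, and comparing the two groups does not reveal the effect of a full rollout. Zhan et al. (2024), henceforth ZHHJ, estimate that effect by combining a logit model of exposure, a model of viewer response, and a debiasing correction. Their main result, Theorem 2, states that the estimator is $\sqrt n$-consistent and, after studentization, asymptotically standard normal.

The obstacle is that an item keeps its treatment status in every query where it appears. ZHHJ handle the resulting dependence in stages. They couple the estimator to an oracle estimator, apply a martingale central limit theorem to the oracle, prove that the oracle's sample variance converges under dependence, and transfer this convergence to the estimated variance. These steps rest on an orthogonality calculation and a long eigenvalue estimate for the expected Hessian. We know of no other proof.

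Our approach is to remove the dependence at the outset. All of it passes through the vector $w$ of treatment assignments for the whole catalog. Given $w$, the summands of the estimator are i.i.d., so the classical central limit theorem applies directly to the estimator and its sample variance. What remains is to show that the mean and variance of *one* summand barely depend on $w$. This holds because two independent queries rarely share an item.

The paper makes two contributions. The main one is a proof that needs no martingales, no limit theorem for dependent variables, and no coupling to an oracle estimator. It also replaces the eigenvalue estimate with a few lines, and it weakens the overlap condition from $\mathbb E d_n^3=o(n)$ to $\mathbb E d_n=O(n^{1/2})$, where $d_n$ is the largest number of appearances of an item. The second contribution concerns the reading of the theorem. The original proof treats the fitted functions as fixed and the limiting variance as positive. We state both conditions and show that the theorem is false if either is omitted.

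### 1.1. Related Literature

The estimator belongs to the literature on debiased machine learning (Chernozhukov et al. 2018), and its form is due to Farrell et al. (2020). Proposition 1 below reproves, in the form we need, the invertibility, centering and orthogonality properties found by ZHHJ. Its proof uses two standard ideas: the logit Hessian is a covariance matrix (McFadden 1974), and a Newton step has quadratic error.

Conditioning on shared randomness to obtain an i.i.d. sample is also classical. Blum et al. (1958) use it for exchangeable sequences, and Andrews (2005) for regressions with common shocks. Proposition 2 is an elementary relative of the variance bounds of Hoeffding (1948) and Madiman and Barron (2007), and ZHHJ likewise use the independence of queries with no common item. Our contribution is to observe that these devices, applied to the fitted summands themselves, give the whole theorem.

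Recent work examines cross-fitting under dependence. Yu et al. (2026) point out that in network experiments, assignments shared between folds can bias a cross-fitted estimator. Proposition 3 is an instance of that mechanism. The main theorem of Balkus et al. (2026) concerns the empirical-process term centered at its conditional mean given the training data. The bias in our example lies in that conditional mean.

## 2. Background on Creator-Side Experiments

This section recalls the model and the estimator of ZHHJ. The consideration-set size $K\ge2$, the treatment probability $q\in(0,1)$, a bound $C$, and the noise distribution are fixed. The catalog, the query distribution and the nuisance functions may vary with $n$.

### 2.1. Choice and Response Models

Each item $c$ in a finite or countable catalog receives an independent Bernoulli$(q)$ treatment $w_c$. Write $w=(w_c)$. The queries $X_i=(V_i,C_{i,1},\dots,C_{i,K})$, $i\le n$, are i.i.d. and independent of $w$. Each consists of a viewer and $K$ distinct items. Given $X_i$, the vector $W_i=(w_{C_{i,1}},\dots,w_{C_{i,K}})$ has the product Bernoulli law, which we call $\pi$.

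For $t=(a,b,r)\in\mathbb R^{K-1}\times\mathbb R^K\times\mathbb R^K$, with $a=(a_2,\dots,a_K)$ and $a_1:=0$, and for $\omega\in\{0,1\}^K$, define

$$
p_k(t,\omega)=\frac{e^{a_k+\omega_kb_k}}{\sum_{j}e^{a_j+\omega_jb_j}},
\qquad
\mu(t)=\sum_{k}r_k\,\{p_k(t,\mathbf 1)-p_k(t,\mathbf 0)\}.
$$

The nuisance functions are a baseline score $s_0$, an uplift $s_1$ and a mean response $z$. They give a query $x=(v,c_1,\dots,c_K)$ the parameter $\theta(x)=(a,b,r)$, where

$$
a_k=s_0(v,c_k)-s_0(v,c_1),\qquad b_k=s_1(v,c_k),\qquad r_k=z(v,c_k).
$$

Given $w$ and all queries, the exposed positions $k_i^*$ are drawn independently with probabilities $p_k(\theta(X_i),W_i)$. The response is $Y_i=z(V_i,C_{i,k_i^*})+\zeta_i$. The noise terms $\zeta_i$ are i.i.d., independent of everything else, with mean zero and finite variance.

We observe $Z_i=(X_i,W_i,k_i^*,Y_i)$ and drop the index for a generic observation. The global treatment effect is $\tau=\mathbb E\,\mu(\theta(X))$.

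### 2.2. Debiased Estimator

With derivatives taken in $t$, define the loss, its expected Hessian, and the debiased summand:

$$
\begin{aligned}
\ell(t;\omega,k,y)&=-\log p_k(t,\omega)+(r_k-y)^2,\\
H(t)&=\sum_{\omega,k}\pi(\omega)\,p_k(t,\omega)\,\nabla^2\ell(t;\omega,k,y),\\
\psi(t;\omega,k,y)&=\mu(t)-\nabla\mu(t)^\top H(t)^{-1}\nabla\ell(t;\omega,k,y).
\end{aligned}
$$

The matrix $\nabla^2\ell$ does not depend on $y$. Fitted functions $(\hat s_0,\hat s_1,\hat z)$ define $\hat\theta(x)$ in the same way as the true functions define $\theta(x)$. Put $\hat\psi_i=\psi(\hat\theta(X_i);W_i,k_i^*,Y_i)$. The estimator and its variance estimate are

$$
\hat\tau_n=\frac1n\sum_{i=1}^n\hat\psi_i,
\qquad
\widehat V_n=\frac1n\sum_{i=1}^n(\hat\psi_i-\hat\tau_n)^2 .
$$

We write $\psi^0=\psi(\theta(X);W,k^*,Y)$ for the summand at the true parameter, and $\sigma_n^2=\operatorname{Var}(\psi^0)$.

## 3. Asymptotic Results under Shared Assignments

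We first state two supporting propositions, one about a single query and one about the influence of $w$. We then state the theorem and discuss its scope.

### 3.1. Two Supporting Bounds

Let $\Theta=[-2C,2C]^{3K-1}$. For a parameter $u=(a,b,r)$, let $\mathbb E_u$ denote expectation when $\omega\sim\pi$, $k\sim p(u,\omega)$ and $y=r_k+\zeta$. We abbreviate $\psi(t;\omega,k,y)$ to $\psi(t)$.

**Proposition 1 (A Single Query).** *The matrix $H(t)$ is positive definite for every $t$. There is a constant $L=L(K,q,C)$ such that, for all $t,u\in\Theta$:*

*(i) $|\psi(t)|\le L(1+|y|)$ and $|\psi(t)-\psi(u)|\le L(1+|y|)\,|t-u|$;*

*(ii) $\mathbb E_u[\psi(u)\mid\omega]=\mu(u)$ for every $\omega$;*

*(iii) $|\mathbb E_u\psi(t)-\mu(u)|\le L|t-u|^2$.*

The proof is in Appendix A.1. The next bound is the only place where the overlap between queries has to be analyzed. Let $\rho_n=\sup_c\mathbb P(c\text{ appears in }X)$.

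**Proposition 2 (Influence of the Assignment).** *For every square-integrable function $f$ of one observation,*

$$
\operatorname{Var}\big(\mathbb E[f(Z)\mid w]\big)\le K\rho_n\,\mathbb Ef(Z)^2 .
$$

The proof is in Appendix A.2.

### 3.2. Asymptotic Normality

**Assumption 1 (Item Appearance).** The largest number $d_n$ of queries containing any one item satisfies $\mathbb Ed_n=O(n^{1/2})$.

ZHHJ assume $\mathbb Ed_n^3=o(n)$. By Jensen's inequality, this gives $\mathbb Ed_n=o(n^{1/3})$ and hence implies Assumption 1.

**Assumption 2 (Boundedness).** The functions $s_0,s_1,z$ and their fits are bounded in absolute value by $C$.

**Assumption 3 (Nuisance Fits).** The fits are nonrandom or, more generally, independent of $(Z_1,\dots,Z_n)$, and

$$
\|\hat s_0-s_0\|_{L_2}+\|\hat s_1-s_1\|_{L_2}+\|\hat z-z\|_{L_2}=o_p(n^{-1/4}).
$$

The norms refer to the viewer of a fresh query and a uniformly chosen item of that query.

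**Theorem 1 (Asymptotic Normality).** *Under Assumptions 1–3, $\hat\tau_n-\tau=O_p(n^{-1/2})$ and $\widehat V_n-\sigma_n^2\to0$ in probability. If $\liminf_n\sigma_n^2>0$, then*

$$
\sqrt n\,(\hat\tau_n-\tau)\big/\widehat V_n^{1/2}\Rightarrow\mathcal N(0,1).
$$

The proof, in Appendix B, applies Proposition 2 twice. The first application shows that the conditional mean of $\hat\psi$ is $\tau+o_p(n^{-1/2})$. The second shows that its conditional variance is $\sigma_n^2+o_p(1)$. The central limit theorem for i.i.d. variables then gives the result.

### 3.3. Scope and Assumptions

Three conditions that we have made explicit are used in the proof of ZHHJ but not listed in their Theorem 2.

*Bounded responses.* Their proof takes the summands $\psi$ to be bounded. We require only a bounded mean response $z$ and noise of finite variance.

*Positive variance.* Their proof treats $\sigma_n$ as a constant and divides by it. Some such condition is necessary. If $s_1=z=0$ and the fits are exact, then $\mu$ and $\nabla\mu$ vanish at every $\theta(x)$, so $\widehat V_n=0$.

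*Independent fits.* Their proof holds the fits fixed when it integrates over the observations, including the treatments. Assumption 3 states this convention. The theorem also holds when each of several folds has its own fit, independent of that fold (Remark 1 in Appendix B). In practice, ZHHJ train each fit on the remaining queries. This does not ensure independence, because the folds share items. The next result shows that the rate condition alone cannot justify that procedure, by any proof.

**Proposition 3 (Dependent Fits).** *There is a model satisfying Assumption 2, with $\mathbb Ed_n^3=o(n)$ and $\sigma_n^2=4/15$, and a bounded learner whose uniform error is at most $n^{-1/3}$, for which two-fold cross-fitting over queries gives*

$$
n^{1/3}(\hat\tau_n-\tau)\to-\tfrac1{20}\big(1-e^{-1/2}\big)\quad\text{in probability.}
$$

The construction is in Appendix C and plays no part in the proof of Theorem 1. Its learner memorizes treatments deliberately, so it does not show that any particular neural network fails.

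## 4. Conclusion

The dependence in a creator-side experiment comes from one draw of the treatment vector. Conditioning on that draw turns the debiased estimator into an i.i.d. average. Its asymptotic normality then follows from a Taylor expansion for one query and a covariance bound for two. Which learners remain valid when trained on queries that share items with the evaluation sample is a separate question, and its answer must involve more than the $o(n^{-1/4})$ rate.

## Appendix A: Proofs of the Supporting Bounds

### A.1. Proof of Proposition 1 (A Single Query)

The Hessian of a log-sum-exp function is a covariance matrix. Hence, for a direction $\xi=(\alpha,\beta,\gamma)$ with $\alpha_1:=0$,

$$
\xi^\top H(t)\xi=\sum_\omega\pi(\omega)\Big\{\operatorname{Var}_{k\sim p(t,\omega)}(\alpha_k+\omega_k\beta_k)+2\sum_kp_k(t,\omega)\gamma_k^2\Big\}.
$$

All the probabilities here are positive. If the expression vanishes, then $\gamma=0$ and $\alpha_k+\omega_k\beta_k$ is constant in $k$ for every $\omega$. Taking $\omega=\mathbf 0$ gives $\alpha=0$. Taking $\omega$ to be the $j$th unit vector then gives $\beta_j=0$, since $K\ge2$. So $H(t)$ is positive definite, and $H(t)^{-1}$ is smooth in $t$.

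(i) For each of the finitely many pairs $(\omega,k)$, the function $\psi$ is affine in $y$ with coefficients smooth in $t$. These coefficients are bounded and Lipschitz on the cube $\Theta$.

(ii) We have $\sum_kp_k\nabla\log p_k=\nabla\sum_kp_k=0$, and the noise has mean zero. Therefore $\mathbb E_u[\nabla\ell(u)\mid\omega]=0$ for every $u$, which gives the claim.

(iii) Let $g(t,u)=\mathbb E_u\nabla\ell(t)$. Since $\nabla\ell$ is affine in $y$, this is a finite sum of smooth functions of $(t,u)$. We just showed that $g(t,t)=0$, and the definition of $H$ gives $\partial_1g(t,t)=H(t)$. Differentiating the first identity yields $\partial_2g(t,t)=-H(t)$. By Taylor's theorem,

$$
g(t,u)=-H(t)(u-t)+O(|u-t|^2)
$$

uniformly on $\Theta\times\Theta$. As $\nabla\mu^\top H^{-1}$ is bounded on $\Theta$,

$$
\mathbb E_u\psi(t)=\mu(t)+\nabla\mu(t)^\top(u-t)+O(|u-t|^2)=\mu(u)+O(|u-t|^2).\qquad\square
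$$

### A.2. Proof of Proposition 2 (Influence of the Assignment)

Because $X$ is independent of $w$, subtracting $\mathbb E[f(Z)\mid X]$ from $f(Z)$ changes $\mathbb E[f(Z)\mid w]$ only by a constant. It does not increase $\mathbb Ef(Z)^2$. We may therefore assume $\mathbb E[f(Z)\mid X]=0$. Two observations are i.i.d. given $w$, so

$$
\operatorname{Var}\big(\mathbb E[f(Z)\mid w]\big)=\mathbb E[f(Z_1)f(Z_2)].
$$

Let $A$ be the event that $X_1$ and $X_2$ share an item. Given queries $X_1,X_2$ with no common item, $f(Z_1)$ and $f(Z_2)$ are independent and have mean zero. Hence only $A$ contributes. By $2xy\le x^2+y^2$ and symmetry,

$$
\mathbb E[f(Z_1)f(Z_2)\mathbf 1_A]\le\mathbb E[f(Z_1)^2\mathbf 1_A]\le K\rho_n\,\mathbb Ef(Z_1)^2 .
$$

The last step holds because $X_2$ is independent of $Z_1$ and contains each of the $K$ items of $X_1$ with probability at most $\rho_n$. $\square$

## Appendix B: Proof of Theorem 1 (Asymptotic Normality)

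We use the following textbook form of the limit theorem for Student's statistic.

**Fact.** *For each $n$, let $U_{n,1},\dots,U_{n,n}$ be i.i.d., with sample mean $\bar U_n$ and sample variance $S_n^2$. Suppose that $\{U_{n,1}^2\}_n$ is uniformly integrable. Then $S_n^2-\operatorname{Var}U_{n,1}\to0$ in probability. If also $\liminf_n\operatorname{Var}U_{n,1}>0$, then $\sqrt n(\bar U_n-\mathbb EU_{n,1})/S_n\Rightarrow\mathcal N(0,1)$.*

The first claim is the weak law for $U_{n,i}$ and $U_{n,i}^2$, obtained by truncating at a fixed level and applying Chebyshev's inequality. The second follows from the first and Lindeberg's theorem (Billingsley 1995, Theorem 27.2), whose condition is supplied by uniform integrability.

The law of $(\hat\tau_n,\widehat V_n)$ depends only on the joint law of the fits and the sample. We may thus take the fits to be independent of the entire experiment, including $w$. In Steps I and II we hold the fits fixed, and $\lesssim$ hides constants that depend only on $K,q,C$ and $\mathbb E\zeta^2$. Define

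$$
m_n=\mathbb E[\hat\psi\mid w],\qquad
\nu_n=\operatorname{Var}(\hat\psi\mid w),\qquad
\epsilon_n^2=\mathbb E|\hat\theta(X)-\theta(X)|^2 .
$$

By Assumption 2, both $\theta$ and $\hat\theta$ take values in $\Theta$, and $|Y|\le C+|\zeta|$. In particular, $\epsilon_n$, $\tau$ and $\sigma_n$ are bounded.

### B.1. Step I: The Conditional Mean

Proposition 1(ii) gives $\mathbb E[\psi^0\mid X,w]=\mu(\theta(X))$. Since $X$ is independent of $w$, it follows that $\mathbb E[\psi^0\mid w]=\tau$. Thus

$$
m_n-\tau=\mathbb E[D\mid w],\qquad D:=\hat\psi-\psi^0 .
$$

Part (i) of Proposition 1 gives $\mathbb ED^2\lesssim\epsilon_n^2$. Parts (ii) and (iii), applied given $X$, give $|\mathbb ED|\lesssim\epsilon_n^2$. By Proposition 2,

$$
\mathbb E(m_n-\tau)^2=(\mathbb ED)^2+\operatorname{Var}\big(\mathbb E[D\mid w]\big)\lesssim\epsilon_n^4+\rho_n\epsilon_n^2. \tag{1}
$$

### B.2. Step II: The Conditional Variance

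Let $h=\mathbb E[(\hat\psi-\tau)^2\mid X,w]$. This is a function of $(X,W)$, and $h\lesssim1$ by Proposition 1(i). By Proposition 2, the variable

$$
\mathbb E[h\mid w]=\nu_n+(m_n-\tau)^2
$$

has variance $\lesssim\rho_n$. Its mean is $\mathbb E(\psi^0-\tau+D)^2=\sigma_n^2+O(\epsilon_n)$, by the Cauchy–Schwarz inequality. Together with (1), this gives

$$
\mathbb E|\nu_n-\sigma_n^2|\lesssim\rho_n^{1/2}+\epsilon_n. \tag{2}
$$

### B.3. Step III: The Central Limit Theorem

The expected number of appearances of any item is at most $\mathbb Ed_n$, so $\rho_n\le\mathbb Ed_n/n=O(n^{-1/2})$. Each coordinate of $\hat\theta-\theta$ is a fitting error or a difference of two, so Assumption 3 gives $\epsilon_n=o_p(n^{-1/4})$. The right side of (1) is therefore $o_p(n^{-1})$, and that of (2) is $o_p(1)$. Markov's inequality, applied given the fits, yields

$$
\sqrt n\,(m_n-\tau)\to0\quad\text{and}\quad\nu_n-\sigma_n^2\to0\quad\text{in probability.} \tag{3}
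$$

Now condition on the fits and on $w$. The summands $\hat\psi_i$ are then i.i.d. with mean $m_n$ and variance $\nu_n$. They satisfy $|\hat\psi_i|\le L(1+C+|\zeta_i|)$, and the conditioning leaves the law of $\zeta_i$ unchanged. Their squares are therefore uniformly integrable over all $n$ and all values of the conditioning variables. In particular, $\nu_n$ is bounded, so Chebyshev's inequality and (3) give $\hat\tau_n-\tau=O_p(n^{-1/2})$.

For the remaining claims, place the experiments for all $n$ on one probability space. Every subsequence has a further subsequence along which (3) holds almost surely. Along it, apply the Fact to the conditional laws, for almost every realization of the fits and assignments. This gives $\widehat V_n-\sigma_n^2\to0$ in conditional probability. When $\liminf_n\sigma_n^2>0$, it also gives, conditionally,

$$
\frac{\sqrt n(\hat\tau_n-\tau)}{\widehat V_n^{1/2}}
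=\frac{\sqrt n(\hat\tau_n-m_n)}{\widehat V_n^{1/2}}+\frac{\sqrt n(m_n-\tau)}{\widehat V_n^{1/2}}
\Rightarrow\mathcal N(0,1).
$$

Bounded convergence removes the conditioning. Since the initial subsequence was arbitrary, both limits hold along the full sequence. $\square$

**Remark 1 (Separate Fits for Separate Folds).** Split the indices into a fixed number of equal folds. Suppose that each fold has a bounded fit satisfying Assumption 3 relative to that fold's observations, and average the foldwise estimates and variance estimates. Within a fold, given its fit and $w$, the differences $D_i$ are i.i.d. By Step I, they have mean $o_p(n^{-1/2})$ and variance $o_p(1)$, so their average is $o_p(n^{-1/2})$. The averaged estimator is therefore within $o_p(n^{-1/2})$ of the estimator with exact fits, to which Theorem 1 applies. Theorem 1 also shows that each fold's variance estimate is $\sigma_n^2+o_p(1)$. Hence all conclusions carry over.

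## Appendix C: Proof of Proposition 3 (Dependent Fits)

*The model.* Take $K=2$, $q=1/2$ and $n$ even. The catalog consists of $n$ disjoint ordered pairs, and each query selects a pair uniformly. Let $s_0=z=0$, so that $\tau=0$, and let $\zeta=\pm1$ with equal probability. Set $s_1=\log3$ on the first item of each pair and $s_1=0$ on the second. The first item is then exposed with probability $1/2+\omega_1/4$, where $\omega_1$ is its treatment. The average of this probability is $5/8$.

The number $N$ of appearances of a pair is Binomial$(n,1/n)$. Its factorial moments are at most one, so $\mathbb EN^6=O(1)$. Therefore $\mathbb Ed_n^3\le(n\,\mathbb EN^6)^{1/2}=O(n^{1/2})$.

*The learner.* Split the queries into two halves. The learner returns the true scores. It sets $\hat z(c)=n^{-1/3}(2w_c-1)$ for each first item $c$ seen in its training half, and $\hat z(c)=0$ for all other items.

*The bias.* Consider an evaluation query with fitted responses $(r_1,0)$. The matrix $H$ is block diagonal, with response block $2\operatorname{diag}(5/8,3/8)$, and $\nabla_r\mu=(1/4,-1/4)$. Hence

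$$
\hat\psi=\tfrac14r_1+\tfrac25\mathbf 1\{k^*=1\}(\zeta-r_1)-\tfrac23\mathbf 1\{k^*=2\}\zeta+r_1R(W,k^*).
$$

The last term is the correction from the choice model. It is bounded, and it has mean zero given $W$ because the scores are exact. Setting $r_1=0$ gives $\sigma_n^2=\frac4{25}\cdot\frac58+\frac49\cdot\frac38=\frac4{15}$.

Given the query, $w$ and the training half, the mean of $\hat\psi$ is

$$
r_1\Big\{\frac14-\frac25\Big(\frac12+\frac{\omega_1}4\Big)\Big\}=-\frac{r_1(2\omega_1-1)}{20}.
$$

This equals $-n^{-1/3}/20$ if the pair was seen in training, and zero otherwise. Let $F_n$ be the fraction of pairs seen in training. Given $w$ and the training half, the evaluation summands are bounded and i.i.d., so their average is

$$
-n^{-1/3}F_n/20+O_p(n^{-1/2}).
$$

Finally, $\mathbb EF_n=1-(1-1/n)^{n/2}\to1-e^{-1/2}$. The indicators that two different pairs are seen are negatively correlated, because $1-2/n\le(1-1/n)^2$. Thus $\operatorname{Var}F_n\le1/n$, and $F_n\to1-e^{-1/2}$ in probability. Averaging the two halves proves the claim. $\square$
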